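# EXACT RATES FOR LEAST SQUARES IN SUBANALYTIC REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

> We determine which rates of convergence the least squares estimator can have in a bounded subanalytic regression model with finitely many parameters. At every true function, the rate in squared loss is $n^{-1}$ times a product of rational powers of iterated logarithms of $n$. Every such product between $1$ and $\log n$ occurs. The rate is obtained from the local entropy by taking a supremum over scales, whereas the usual entropy integral can give the wrong order. The results hold in Gaussian white noise and, under a continuity condition, for a random design.

*Key words and phrases.* Least squares, local entropy, o-minimal structures, rates of convergence, Sudakov minoration.

## 1. Introduction.

Suppose that

$$Y_k=g_0(X_k)+\varepsilon_k,\qquad k=1,\dots,n,$$

where the $X_k$ are uniform on $[0,1]^d$, the $\varepsilon_k$ are standard normal, and all these variables are independent. The function $g_0$ belongs to a class $\mathscr G=\{g_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^p$. Write $\|\cdot\|$ and $\|\cdot\|_n$ for the theoretical and empirical $L_2$-norms, and $\hat g_n$ for the least squares estimator.

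Van de Geer (1990) bounds the error of $\hat g_n$ by means of an integral of the local entropy of $\mathscr G$ at $g_0$. For linear regression, this gives a squared error of order $1/n$. She also notes that the rate can depend on $g_0$: in two-phase regression without a true jump it is $(\log\log n)/n$. We ask for the list of all rates that a finite-dimensional model can produce in this way, and whether entropy finds them.

Some restriction is needed, since any separable class can be indexed by one real number. We assume that $g_\theta(x)$ is a bounded subanalytic function of $(\theta,x)$. This covers bounded classes of free-knot splines, multiphase models with flat or algebraic boundaries, and ReLU networks of fixed architecture, as well as analytic models on a compact box. Identifiability and convexity are not required. The answer is that the possible rates are exactly the sequences

$$\frac1n(\log n)^{q_1}(\log\log n)^{q_2}\cdots(\log_Kn)^{q_K},\qquad q_1,\dots,q_K\in\mathbb Q,\tag{1}$$

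whose order lies between $1/n$ and $(\log n)/n$. Here $\log_K$ is the $K$-fold logarithm. Thus $n\|\hat g_n-g_0\|^2$ can be of exact order $\sqrt{\log n}$, or $\log n/\log\log n$, or $\log_7n$. It cannot be of order $(\log n)^{1/\sqrt2}$ or $\exp\sqrt{\log\log n}$, and it cannot alternate between two unbounded orders. For sampled data we need a continuity condition, (11) below. In white noise we do not.

EXAMPLE. For $y\ge e$ and $0\le a\le1-1/y$, put

$$\phi_y(x)=x^{-1/2}1\{x\ge1/y\},\qquad b_{a,y}(x)=\sqrt y\,1\{a\le x\le a+1/y\}.$$

Let $\mathscr G$ consist of the functions $s(\phi_y+b_{a,y})$ on $[0,1]$ with $0\le s\le1/y$, and let $g_0=0$. The entropy integral cannot give a rate better than $(\log\log n)^2/n$. The exact rate is $(\log\log\log n)/n$ (Lemma 7.1).

The closest earlier result known to us is that of Shen, Han and Han (2020). They show that the minimax rate for univariate free-knot splines passes from $(\log\log n)/n$ to $(\log n)/n$ as knots are added. Fukumizu (2003) obtains a lower bound of order $\log n$ for the log likelihood ratio of networks with redundant units. Drton (2009) and Watanabe (2009) use real algebraic and analytic geometry in singular models where the order is $1/n$. Upper bounds in terms of local envelopes are given by Giné and Koltchinskii (2006) and Han and Wellner (2018). For convex classes, Chatterjee (2014) expresses the error exactly through localized Gaussian suprema. Such suprema are characterized by Talagrand (1987), and in general are not determined by entropy. We show that in subanalytic models they are, and we classify their orders.

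The idea is as follows. Up to constants, a squared distance in $\mathscr G$ is a sum of subanalytic functions multiplied by logarithms of subanalytic functions. Statements about the orders of magnitude of such expressions admit elimination of quantifiers. Once entropy has been expressed by such a statement, this leads to (1). Moreover, the logarithms occur only with *positive* powers, so distances increase if the logarithm is replaced by a larger function. We use this to show that only boundedly many scales contribute to the entropy integral of a subanalytic subclass. A ball in $\mathscr G$ need not be subanalytic, but it can be covered by sufficiently few such subclasses.

Sections 2 and 3 contain the tools. Subanalytic subclasses are treated in Section 4 and balls in Section 5. Section 6 derives the rates, and Section 7 shows that all of them occur.

## 2. Subanalytic models: Definitions and basic facts.

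The letters $c,C$ denote positive constants that may depend on the model and on $g_0$. *Subanalytic* means globally subanalytic, that is, definable from the field operations and restrictions of analytic functions to compact boxes. Semialgebraic sets and functions are subanalytic.

DEFINITION. The model $\mathscr G$ is *subanalytic* if $\Theta$ is subanalytic and $(\theta,x)\mapsto g_\theta(x)$ is bounded and subanalytic. A *logarithmic monomial* is a function $h(y)=\prod_{k=1}^K(\log_ky)^{q_k}$, defined for large $y$, with rational exponents.

From now on $\mathscr G$ is subanalytic. Put $f_\theta=g_\theta-g_0$, give $\Theta$ the pseudometric $\|f_\theta-f_{\theta'}\|$, and let $\Theta(\delta)=\{\theta:\|f_\theta\|\le\delta\}$. Let $N(r,T)$ be the least number of balls of radius $r$, with centres in $\Theta$, that cover $T$. With $W$ the isonormal Gaussian process, define

$$w(T)=\mathbb E\sup_{\theta\in T}W(f_\theta),\qquad S(T)=\sup_{r>0}r\sqrt{\log N(r,T)},\qquad\omega(\delta)=\delta+w(\Theta(\delta)).$$

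We use the inequalities of Sudakov, Dudley, Borell and Sudakov–Fernique; see Giné and Nickl (2016). In particular, $S(T)\le Cw(T)$. If $\mathscr U$ is a VC-subgraph class with envelope $F$, and $\|u\|\le r\le\|F\|$ on $\mathscr U$, then

$$\mathbb E\sup_{u\in\mathscr U}|W(u)|\le Cr\sqrt{\log(e\|F\|/r)},\tag{2}$$

whatever the underlying probability measure. We also need three facts from real geometry.

(a) The subanalytic sets form an o-minimal structure. So do the sets definable from them and the exponential function, which we call *definable* [van den Dries and Miller (1994)]. In a definable family, there are uniform bounds for the number of components of a subset of $\mathbb R$ and for the number of intervals of monotonicity of a function [van den Dries (1998)]. Definable families of sets are VC classes [Laskowski (1992)]. Hence (2) gives, for small $\delta$,

$$\delta\le\omega(\delta)\le C\delta\sqrt{\log(1/\delta)}.\tag{3}$$

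(b) The function $\|f_\theta-f_{\theta'}\|$ is definable [Comte, Lion and Rolin (2000)].

(c) Let finitely many subanalytic sets and nonnegative subanalytic functions $A_i(z,t)$, $t\in\mathbb R$, be given. Their domain has a finite subanalytic partition, compatible with the sets, into graphs over sets of $z$ and bands $\{\alpha(z)<y<\beta(z)\}$. Here $y=\pm(t-t_0(z))>0$, and on each band

$$A_i(z,t)\asymp a_i(z)y^{q_i},$$

with $t_0,a_i$ subanalytic and $q_i$ rational. This is the preparation theorem of Parusiński (1994) and Lion and Rolin (1997); see Theorem 2.4 of Cluckers and Miller (2011).

We need a version of (b) in which no cancellation occurs.

LEMMA 2.1. *Let $F(z,x)\ge0$, $x\in[0,1]^d$, be bounded and subanalytic. Its domain has a finite partition into subanalytic sets $D^j$ such that, uniformly in $z$,*

$$\int_{D^j_z}F(z,x)\,dx\asymp A_j(z)\prod_{k=1}^d\log B_{jk}(z),\tag{4}$$

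*where $A_j\ge0$ and $B_{jk}\ge e$ are subanalytic.*

PROOF. We integrate one variable at a time, refining the partition at each step. The integrand is a bounded function of the form $A\prod_k\log B_k$. On a band from (c), it is comparable to $ay^q\prod_k\ell_k(\log y)$, where the $\ell_k\ge1$ are affine with fixed slopes. We may suppose that $a>0$.

If $\beta\le e\alpha$, the integral is comparable to $\beta-\alpha$ times the integrand at $\beta$. Otherwise write it as $a\int e^{(q+1)u}\prod_k\ell_k(u)\,du$. This is comparable to the value of the integrand at the upper endpoint if $q>-1$, and at the lower endpoint if $q<-1$. If $q=-1$, it is comparable to $\log(\beta/\alpha)$ times the value at the midpoint. In the last two cases $\alpha>0$, by integrability. So each step preserves the form and adds at most one logarithm. □

## 3. Orders of magnitude.

Let $R$ be an ultrapower of $\mathbb R$ by a free ultrafilter on $\mathbb N$. Sets and functions are extended to $R$ without change of notation, and constants remain standard. A bound is uniform over a family if and only if it holds, with some standard constant, at every nonstandard member. We write $a\lesssim b$ if $|a|\le C|b|$ for a standard $C$, and $a\ll b$ if $C|a|<|b|$ for every standard $C$.

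Recall that $R$ is countably saturated. Note also that the supremum of an internal set of nonnegative numbers is $\gtrsim r$ exactly when some element is, and the infimum exactly when every element is.

Let $\Gamma$ be the ordered additive group $R$ modulo its finite elements. For $a>0$, let $\langle a\rangle\in\Gamma$ be the class of $\log a$. Thus $\langle a\rangle\le\langle b\rangle$ means $a\lesssim b$. Define an odd map $\chi:\Gamma\to\Gamma$ by

$$\chi\langle a\rangle=\langle\log a\rangle,\qquad a\ge e.$$

For positive $x,y\in\Gamma$ we have $\chi x\ll x$, and $\chi x=\chi y$ if and only if $x\asymp y$.

DEFINITION. A *contraction* is an odd nondecreasing surjection $\chi'$ of the group onto itself such that $0<\chi'x=\chi'(2x)<x$ for $x>0$.

The map $\chi$ is a contraction. Kuhlmann (1994), who calls such contractions centripetal, proved that the theory of nontrivial divisible ordered abelian groups with a contraction admits elimination of quantifiers.

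A *term* is built from variables in $\Gamma$ and expressions $\langle A(z)\rangle$, with $A>0$ subanalytic, by rational linear combinations and $\chi$. A *formula* is built from subanalytic conditions and inequalities between terms, by logical connectives and quantifiers over $R$ and $\Gamma$. It can also be read with another contraction in place of $\chi$. We call it *increasing* if it stays true whenever the contraction is made larger on the positive elements.

LEMMA 3.1. (i) *Every formula is equivalent to one without quantifiers, the same one for all contractions.*

(ii) *If $A_1,\dots,A_l$ are positive and subanalytic on a subanalytic set, then the range of $(\langle A_1\rangle,\dots,\langle A_l\rangle)$ is a finite union of cones $\{\sum_ix_ie_i:x_i\in\Gamma,\ x_i\ge0\}$, each with finitely many generators $e_i\in\mathbb Q^l$.*

PROOF. On a band from (c), $\langle A_i(z,t)\rangle=\langle a_i(z)\rangle+q_i\zeta$, where $\zeta=\langle y\rangle$. As $t$ varies, $\zeta$ takes exactly the values satisfying $\langle\alpha(z)\rangle\le\zeta\le\langle\beta(z)\rangle$. An inequality is omitted if $\alpha=0$ or $\beta=\infty$. On a graph, we substitute for $t$.

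Hence an innermost quantifier over $R$ can be replaced by one over $\Gamma$, which Kuhlmann's theorem removes. This proves (i). Eliminating all variables in $R$ in the same way represents the range in (ii) as a finite union of rational linear images of closed rational polyhedral cones. □

Without the contraction, results of this kind are known; compare van den Dries (1997).

Call a $\mathbb Q$-subspace of $\Gamma$ *stable* if $\chi$ maps it into itself. Fixing the free $R$-variables of a formula leaves finitely many constants in its quantifier-free form. The formula is *over* $\Gamma_0$ if these constants, and any further parameters from $\Gamma$, lie in $\Gamma_0$. Every formula is over some countable stable subspace.

LEMMA 3.2. *Let $\Gamma_0$ be stable and $\rho\notin\Gamma_0$. Near $\rho$, each term $t(x)$ over $\Gamma_0$ has the form $qx+\mathrm{const.}$, with $q\in\mathbb Q$, and $q=0$ if $t(\rho)=0$. Consequently, a formula over $\Gamma_0$ has constant truth value near $\rho$. If the set it defines has a greatest element, that element lies in $\Gamma_0$.*

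PROOF. Write $t(x)=qx+a+\sum_iq_i\chi t_i(x)$ with $a\in\Gamma_0$. By induction, each $\chi t_i$ is constant near $\rho$.

Suppose that $t(\rho)=0$ and $q\ne0$. Consider the values at $\rho$ of all subterms of $t$ to which $\chi$ is applied. Let $s_1,\dots,s_l$ be those with $\chi s_i\notin\Gamma_0$. Then $\rho\in\Gamma_0+\sum_i\mathbb Q\chi s_i$, so $l\ge1$, and every $s_i$ lies in this space too. If $|s_1|$ is the largest, all $\chi s_i\ll s_1$. Hence $\chi s_1=\chi a'$ for some $a'\in\Gamma_0$, a contradiction. □

The next lemma allows us to change the logarithm on a range of scales not occupied by the parameters.

LEMMA 3.3. *Let $\varphi(x,y)$ be a formula over a stable $\Gamma_1$. Suppose that*

$$0<\alpha<\xi<\beta,\qquad\chi\beta<\alpha,\qquad[\alpha,\beta]\cap\chi\Gamma_1=\varnothing.$$

*Consider triples $(\tau,x,y)$ in which $\tau$ is an odd nondecreasing surjection of $\Gamma$, equal to the identity outside $\pm(\alpha,\beta)$, and $\tau\chi|v|=\xi$ for all nonzero $v\in\mathbb Qx+\mathbb Qy$. Then $\tau\chi$ is a contraction. Among these triples, the truth of $\varphi(x,y)$ under $\tau\chi$ depends only on the signs of finitely many fixed rational linear forms in $(x,y)$.*

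PROOF. Let $V=\chi^{-1}[\alpha,\beta]$. It is convex, is closed under positive rational multiples, misses $\Gamma_1$ and lies above $\beta$. For $v\in V$ we have $\tau\chi v\le\beta<v$, so $\tau\chi$ is a contraction.

The space $\Delta=\Gamma_1+\{b:b\lesssim\beta\}$ is stable and contains $\xi$. Each of its elements is either $\ll$ or $\gg$ all elements of $V$. In particular, $\tau\chi=\chi$ on $\Delta$.

Let $a\in\Delta$ and $v\in\mathbb Qx+\mathbb Qy$. If $v=0$, or if $|a|$ lies above $V$, then $a+v$ has the sign of $a$ and $\tau\chi(a+v)=\chi a$. Otherwise $a+v$ has the sign of $v$, and $\tau\chi(a+v)=\pm\xi$. By induction, every subterm of the quantifier-free form of $\varphi$ is an element of $\Delta$ plus a linear form in $(x,y)$. This representation, and the sign of the subterm, are determined by the signs of finitely many linear forms. □

Finally, the logarithms in (4) are rigid in the following sense.

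LEMMA 3.4. *Let $\mu=A\prod_{k=1}^d\log B_k$ and $\mu'=A'\prod_{k=1}^d\log B'_k$ be products as in* (4), *with $\mu\le C\mu'$ on a subanalytic set. At any nonstandard point where $\mu\asymp\mu'>0$, the numbers $\log B_k$ are comparable, after reordering, to the numbers $\log B'_k$.*

PROOF. Apply Lemma 3.1(ii), on the set where $A,A'>0$, to $a=\langle A/A'\rangle$, $b_k=\langle B_k\rangle$ and $b'_k=\langle B'_k\rangle$. The given point has image $y=\sum_ix_ie_i$ in a cone on which $b_k,b'_k\ge0$ and

$$a+\sum_k\chi b_k\le\sum_k\chi b'_k.\tag{5}$$

Equality holds at $y$. Applying (5) on a generating ray gives $a(e_i)\le0$.

Let $y_0$ be the sum of those $x_ie_i$ with $a(e_i)=0$. Let $x$ be the largest remaining coefficient, or $0$ if there is none. By (5) at $y_0$,

$$\sum_k\chi b_k(y)\le\sum_k\chi b_k(y_0)+d\chi x\le\sum_k\chi b'_k(y)+d\chi x.$$

Since $a(y)\le-cx$, equality in (5) forces $x=0$.

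For $\xi>0$, apply (5) to a positive multiple of the sum of those $e_i$ with $\chi x_i\ge\xi$. This gives

$$\#\{k:\chi b_k(y)\ge\xi\}\le\#\{k:\chi b'_k(y)\ge\xi\}.$$

So the ordered values $\chi b_k(y)$ are termwise at most the ordered values $\chi b'_k(y)$. Their sums agree, and therefore so do the values. □

## 4. The entropy of subanalytic subclasses.

Let $\{T_z\}$ be a subanalytic family of subsets of $\Theta$, and let $T=T_z$. For $1\le i\le p$ and $a\in\mathbb R^{i-1}$, let $T_{a,t}$ be the set of $\theta\in T$ whose first $i$ coordinates are $(a,t)$. For an interval $J$, let $\operatorname{osc}J$ be the supremum of the Hausdorff distances between $T_{a,t}$ and $T_{a,t'}$ over $t,t'\in J$. The distance from an empty to a nonempty set is infinite.

Let $P(r)$ be the supremum, over $i$ and $a$, of the number of compact intervals with disjoint interiors and oscillation greater than $r$.

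LEMMA 4.1. *Uniformly in $z$ and $r$,*

$$P(2r)\le CN(r,T),\qquad N(2pr,T)\le(4P(r)+1)^p.$$

PROOF. Let $\theta_l$ be the centres of a minimal $r$-covering of $T$. By (a) and (b), the sets $\{t:\operatorname{dist}(\theta_l,T_{a,t})\le r\}$ have at most $CN(r,T)$ boundary points in all. An interval containing none of them has oscillation at most $2r$. This proves the first inequality, and shows that $P$ is finite.

For the second, put $t_0=-\infty$ and $t_{k+1}=\sup\{t:\operatorname{osc}(t_k,t)\le r\}$. Finiteness of $P(r)$ gives $t_{k+1}>t_k$ until $+\infty$ is reached, and $\operatorname{osc}(t_k,t_{k+2})>r$. The line is therefore a union of at most $4P(r)+1$ points and intervals of oscillation at most $r$. Choose one slice from each, and repeat with the next coordinate. □

Now allow $z$ to be nonstandard, and let $\rho=\langle r\rangle$. Call $J$ *$\rho$-large* if $\operatorname{osc}J\gtrsim r$. Apply Lemma 2.1 to $(f_\theta-f_{\theta'})^2$. Then $J$ is $\rho$-large exactly when there are $t,t'\in J$ and $\theta\in T_{a,t}$ such that every $\theta'\in T_{a,t'}$ satisfies, for some $j$,

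$$A_j(\theta,\theta')>0,\qquad\langle A_j(\theta,\theta')\rangle+\sum_k\chi\langle B_{jk}(\theta,\theta')\rangle\ge2\rho.$$

This is an increasing formula.

DEFINITION. For $\nu>0$, the formula $\Pi_z(\rho,\nu)$ says that, for some $i$ and $a$, one of the following holds.

(A) There are $b\in R$ and $s,K>0$, with $\langle K\rangle\ge\nu$, such that $[t,t+s]$ is $\rho$-large for all $t\in[b,b+Ks]$.

(G) There are $b\in R$, $s\ne0$ and positive infinite $K,M$, with $\chi\langle K\rangle-\chi\langle M\rangle\ge\nu$, such that the interval with endpoints $b+sy$ and $b+sMy$ is $\rho$-large for all $y\in[1,K]$.

Thus $\Pi_z$ asserts the existence of a long arithmetic or geometric progression of large intervals. No other kind of progression is needed.

LEMMA 4.2. (i) *If $\Pi_z(\langle r\rangle,\nu)$ holds, then $\langle N(r/C,T)\rangle\ge\nu$ for some standard $C$.*

(ii) *If $\langle N(r,T)\rangle>0$, then $\Pi_z(\langle r\rangle,\nu)$ holds for some $\nu\asymp\langle N(r,T)\rangle$.*

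PROOF. (i) The oscillations in (A) or (G) form an internal set, so they all exceed $r/C$ for a single $C$. Count intervals with disjoint interiors and use Lemma 4.1.

(ii) Put $r'=r/(2p)$ and $P=P(r')$. By Lemma 4.1, it suffices to obtain $\nu\ge c\langle P\rangle$. Choose $i$, $a$ and $t_0<\dots<t_P$ with $\operatorname{osc}[t_k,t_{k+1}]>r'$.

*Step 1.* The function $t\mapsto\inf\{s:\operatorname{osc}[t,t+s]>r'\}$ belongs to a definable family. It is therefore monotone on an interval spanned by at least $cP$ consecutive $t_k$. Let $b$ be the first of these points if the function increases, and the last if it decreases.

If $|t_k-b|\ge\sqrt P\,(t_{k+1}-t_k)$ for one of these points, then (A) holds between $b$ and $t_k$, with $s=2(t_{k+1}-t_k)$ and $K\ge\sqrt P/2$. Otherwise the numbers $\log|t_k-b|$, $t_k\ne b$, have gaps at least $1/(2\sqrt P)$. We can then retain of the order of $P^{1/4}$ of them with infinite gaps.

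Repeat this argument in the coordinate $u=\log|t-b|$, on the relevant side of $b$. Either (G) holds with $\nu=\langle P\rangle/8$, or we obtain a number $b'$ and $Q\asymp P^{1/16}$ points $u_k$ on one side of it, for which the distances $Z_k=|u_k-b'|$ are infinite and $Z_{k+1}\ge eZ_k$. It remains to treat this last case.

Give $t$ the coordinate $\pm\langle e^{-b'}|t-b|\rangle\in\Gamma$, the sign being chosen so that the retained points have positive coordinates $x_1<\dots<x_Q$. Let $F(x,x')$ say that some $\rho$-large interval consists of points with coordinates in $[x,x']$. This is an increasing formula over a countable stable $\Gamma_1$, and $F(x_k,x_{k+1})$ holds. By the triangle inequality, if an interval satisfying $F$ is covered by finitely many closed intervals, then one of these satisfies $F$.

Choose a real $\kappa\in(0,1)$ such that the convex hull $V$ of the $x_k$ with $k/Q$ infinitely close to $\kappa$ misses $\Gamma_1$. This is possible because each element of $\Gamma_1$ excludes at most one $\kappa$. Put $\gamma=\langle Q\rangle$. The growth of $Z_k$ implies that $V$ is closed under positive rational multiples, and that

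$$\gamma\ll\chi x,\qquad\chi x\pm2\gamma\in\chi V,\qquad x\in V.\tag{6}$$

*Step 2.* We find $x<x'$ in $V$ such that

$$F(x,x')\quad\text{and}\quad\chi^2x'\le\tfrac12\chi x.\tag{7}$$

Start with any pair in $V$ satisfying $F$. Let $m$ bound the depth to which $\chi$ is nested in the quantifier-free form of $F$. If $\chi^{m+1}x'>x$, choose $y$ with $\chi^{m+1}y=x$. Then $x<y<x'$.

The space $\Delta=\Gamma_1+\{v:v\lesssim x\}$ is stable, and each of its elements is $\lesssim x$ or has absolute value above $V$. For both $v=y$ and $v=x'$,

$$v\gg\chi v\gg\dots\gg\chi^mv\gg x,$$

and these elements lie in $V$. By induction, a subterm of depth $j$ of $F(x,v)$ equals $a+\sum_{k\le j}q_k\chi^kv$, with the same $a\in\Delta$, the same rational coefficients and the same sign for both values of $v$. So $F(x,y)$ holds, and we may assume that $\chi^{m+1}x'\le x$.

Any interval $[\chi v,v]$ is split, at a point $v'$ with $\chi v'=2\chi^2v$, into two intervals that satisfy the inequality in (7). This inequality passes to subintervals. Hence $[x,x']$ is a finite union of such intervals, and one of them satisfies $F$.

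*Step 3.* Put $\xi=\chi x'$, $\alpha=\chi x-\gamma$ and $\beta=\xi+2\gamma$. By (6) and (7), Lemma 3.3 applies. We claim that $F(x'/l,x')$ holds for some standard integer $l$. This is clear if $x\asymp x'$, so let $x\ll x'$.

For this claim only, pass to a countable elementary substructure of $(R,\Gamma)$ containing the parameters, in a language containing the finitely many subanalytic sets and functions used. Lemmas 3.1 and 3.3 remain valid there for $F$, and any two bounded nondegenerate closed intervals of the group are order isomorphic. We can therefore choose $\tau$ as in Lemma 3.3, at least the identity on positive elements, that maps $[\chi x,\xi]$ to $\xi$. Since $F$ is increasing, $F(x,x')$ holds under $\tau\chi$. For large $l$, the relevant linear forms have the same signs at $(x,x')$ and at $(x'/l,x')$. Comparison with the triple $(\mathrm{id},x'/l,x')$ proves the claim.

Subdividing, we find for every standard $l$ a positive rational multiple $y$ of $x'$ such that $F(y,y+y/l)$ holds.

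*Step 4.* Now let $\tau$ map $[\xi,\xi+\gamma]$ to $\xi$, have slope $2$ on $[\xi+\gamma,\beta]$, and be the identity on the other positive elements. Suppose that $\chi v=\xi+\gamma$. For large $l$, Lemma 3.3 compares $(\tau,v,v+x')$ with $(\mathrm{id},y,y+y/l)$. It shows that $F(v,v+x')$ holds under $\tau\chi$. Since $\tau\chi\le\chi$ on positive elements, it also holds under $\chi$.

This applies to every positive $v$ of that order of magnitude. Thus (G) holds with $\langle K\rangle=v$, $\langle M\rangle=3x'$ and $\nu=\gamma=\langle P\rangle/16$. □

THEOREM 4.3. *For every subanalytic family $\{T_z\}$ of nonempty subsets of $\Theta$, there is a constant $C$ such that*

$$\int_0^\infty\sqrt{\log N(r,T_z)}\,dr\le C\,S(T_z)\qquad\text{for all }z.$$

*In particular, $w(T_z)\asymp S(T_z)$ uniformly in $z$.*

PROOF. We may assume that $T_z$ has positive diameter. For $j\ge0$, put

$$r_j=2^{-j}\operatorname{diam}T_z,\qquad H_j=1+\log N(r_j,T_z),\qquad a_j=r_j\sqrt{H_j}.$$

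Then $a_j\to0$ and $\max_ja_j\le CS(T_z)$. Call $i$ a *peak* if $a_j\le2^{|i-j|/4}a_i$ for all $j$. For given $j$, an index maximizing $2^{-|i-j|/4}a_i$ is a peak. Therefore $\sum_ja_j\le C\sum_{i\text{ peak}}a_i$, and it suffices to bound the number of peaks uniformly.

If there is no such bound, some nonstandard $z$ has infinitely many peaks. Let $\Pi_z$ be over a countable stable $\Gamma_0$. By saturation, there is an infinite peak $i$ with $\rho=\langle r_i\rangle\notin\Gamma_0$. For all standard $k$,

$$H_{i-k}\le2^{-3k/2}H_i,\qquad H_{i+k}\le2^{5k/2}H_i.\tag{8}$$

In particular, $H_i$ is infinite. By Lemma 4.2, $\Pi_z(\rho,\nu)$ holds for some $\nu$ with $\chi\nu=\xi$, where $\xi=\langle H_i\rangle$. Let $\Gamma_1$ be the stable space generated by $\Gamma_0$ and $\rho$.

Suppose first that $\xi\in\chi\Gamma_1$. There is then a term $t$ over $\Gamma_0$ with $0<t(\rho)\le\nu$ and $t(\rho)\asymp\nu$. By Lemma 3.2, for small $\eta>0$ the formula $\Pi_z(\rho+\eta,t(\rho+\eta))$ holds and $t(\rho+\eta)\asymp\nu$. Lemma 4.2(i) gives $\log N(r,T_z)\gtrsim H_i$ for some $r\gg r_i$. This contradicts the first inequality in (8).

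Suppose next that $\xi\notin\chi\Gamma_1$. By saturation, there is $0<\eta<\xi/4$ such that $[\xi-2\eta,\xi+2\eta]$ misses $\chi\Gamma_1$. On this interval, let $\tau$ fix the endpoints, send $\xi$ to $\xi+\eta$, and be linear in between. Under $\tau\chi$, large intervals remain large, and the difference $\chi\langle K\rangle-\chi\langle M\rangle$ in (G) decreases by at most $\eta\ll\nu$. So $\Pi_z(\rho,\nu/2)$ holds under $\tau\chi$.

Lemma 3.3, with $\xi+\eta$ in place of $\xi$, now gives $\Pi_z(\rho,\nu')$ under $\chi$, where $\chi\nu'=\xi+\eta$. Hence $\log N(r_i/C,T_z)\gg H_i$ for a standard $C$. This contradicts the second inequality in (8). □

## 5. Gaussian increments on a ball.

Apply Lemma 2.1 to $f_\theta^2$, and denote the resulting products by

$$m_j(\theta)=A_j(\theta)\prod_{k=1}^d\log B_{jk}(\theta),\qquad m=\max_jm_j.$$

After rescaling, $m(\theta)\le\|f_\theta\|^2\le Cm(\theta)$. The logarithms may prevent $\Theta(\delta)$ from being subanalytic. However, if they vary much in a dominant term, the ball has large entropy.

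LEMMA 5.1. *For every $C_1$ there is a $C_2$ such that, for all $\delta,j,k$, the set*

$$\{\log B_{jk}(\theta):m_j(\theta)\ge\delta^2/C_1,\ m(\theta)\le C_1\delta^2\}$$

*meets at most $C_2N(\delta/C_2,\Theta(C_2\delta))$ of the intervals $[2^l,2^{l+1})$.*

PROOF. By Lemma 2.1, each function

$$I_{jj'}(\theta,\theta')=\int_{D^j_\theta\cap D^{j'}_{\theta'}}\min(f_\theta^2,f_{\theta'}^2)$$

is comparable to a finite sum of products $\mu(\theta,\theta')$ of the form (4). Each of these satisfies $\mu\le Cm_j(\theta)$ and $\mu\le Cm_{j'}(\theta')$ on all of $\Theta^2$.

Let $\theta$ be as in the statement, and let $\|f_\theta-f_{\theta'}\|\le c\delta$ with $c$ small. Since $\min(|f_\theta|,|f_{\theta'}|)\ge|f_\theta|-|f_\theta-f_{\theta'}|$, we have $I_{jj'}\gtrsim\delta^2$ for some $j'$. One of its products then satisfies $\mu\asymp m_j(\theta)\asymp m_{j'}(\theta')$.

Two applications of Lemma 3.4 show that $\log B_{jk}(\theta)$ is within a constant factor of some $\log B_{j'k'}(\theta')$. The factor is uniform, since otherwise there would be a nonstandard counterexample. Now let $\theta'$ run through the centres of a covering. □

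THEOREM 5.2. *For every subanalytic model and every $g_0\in\mathscr G$, there is a logarithmic monomial $h$, with $1\lesssim h(y)\lesssim\log y$, such that as $\delta\to0$,*

$$\omega(\delta)\ \asymp\ \delta+\sup_{r>0}r\sqrt{\log N(r,\Theta(\delta))}\ \asymp\ \delta\sqrt{h(1/\delta)}.\tag{9}$$

PROOF. *Step 1.* We cover the ball by subanalytic sets. To each $\theta$ with $m(\theta)=2^d\delta^2$, attach a label $(j,\lambda_1,\dots,\lambda_d)$. Here $m_j(\theta)=m(\theta)$, and $\lambda_k$ is the power of two with $\lambda_k\le\log B_{jk}(\theta)<2\lambda_k$. Let $M$ be the number of labels. By Lemma 5.1,

$$M\le CN(\delta/C,\Theta(C\delta))^d.$$

The set

$$Z_{j,\lambda}=\Big\{\theta:B_{jk}(\theta)\ge e^{\lambda_k}\text{ for all }k,\ \ A_j(\theta)\prod_k\lambda_k>\delta^2\Big\}$$

contains all points with this label and is disjoint from $\Theta(\delta)$.

Let $\Phi$ be the map with coordinates $A_j$ and $B_{jk}$. The thresholds defining the sets $Z_{j,\lambda}$ cut its target space into at most $C(M+1)^C$ boxes, each a product of points and open intervals. Inverse images of boxes form a fixed subanalytic family. By cell decomposition, each is a union of boundedly many connected sets on which $\Phi$ is continuous, all taken from a fixed subanalytic family $\{T_z\}$.

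If one of these sets meets $\Theta(\delta)$, it misses every $Z_{j,\lambda}$. By connectedness, $m<2^d\delta^2$ throughout it. Theorem 4.3 and Borell's inequality therefore give

$$\omega(\delta)\le C\delta\sqrt{\log(M+2)}+C\sup\{S(T_z):T_z\subset\Theta(C\delta)\}\le C'\{\delta+S(\Theta(C'\delta))\}.\tag{10}$$

*Step 2.* Let $\delta$ be infinitesimal. Let $E(\delta)\subset\Gamma$ consist of the elements bounded above by one of the following.

(i) $\langle\delta\rangle$.

(ii) $\rho+\frac12\chi\nu$, where $\Pi_z(\rho,\nu)$ holds for some $z$ such that $m\lesssim\delta^2$ on $T_z$.

(iii) $\langle\delta\rangle+\frac12\chi^2(\xi'-\xi)$, where $\xi<\xi'$ and, for some $j,k$, every element of $[\xi,\xi']$ equals $\chi\langle B_{jk}(\theta)\rangle$ for a $\theta$ with $m_j(\theta)\asymp m(\theta)\asymp\delta^2$.

Membership in $E(\delta)$ is given by a formula, and $E(C\delta)=E(\delta)$. We claim that

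$$E(\delta)=\{x:x\le\langle\omega(C\delta)\rangle\text{ for some standard }C\}.$$

The element (i) clearly belongs to the right-hand side. So do the elements (ii), by Lemma 4.2(i) and Sudakov's inequality. In (iii), choose representatives $\xi=\langle\lambda\rangle$ and $\xi'=\langle\lambda'\rangle$. For each number in $[\lambda,\lambda']$, take the least integer that can serve as the constant in all the comparisons required. This is an internal function with finite values, so it is bounded. Lemma 5.1 then gives $N(\delta/C,\Theta(C\delta))\gtrsim\log(\lambda'/\lambda)$, and Sudakov's inequality applies again.

For the reverse inclusion, it suffices to consider the two terms in the middle of (10). The order of the second is bounded by an element of type (i) or (ii), by Lemma 4.2(ii). The first is of type (i) if $M$ is finite. If $M$ is infinite, then for some $j,k$ the set

$$\{\log B_{jk}(\theta):m_j(\theta)=m(\theta)=2^d\delta^2\}$$

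meets at least $cM^{1/d}$ dyadic intervals. By (a), it has boundedly many components. It therefore contains an interval $[\lambda,\lambda']$ with $\log(\lambda'/\lambda)\gtrsim M^{1/d}$, which supplies an element of type (iii). This proves the claim.

*Step 3.* Since $\omega(\delta)/\delta^2\to\infty$ as $\delta\to0$, there are arbitrarily small $\delta$ with $\omega(t\delta)\le2t^2\omega(\delta)$ for all $t\ge1$. For an infinitesimal $\delta$ of this kind, $E(\delta)$ has a greatest element.

A positive subanalytic function of $\delta$ is comparable, near $0$, to a rational power of $\delta$. So $E(\delta)$ is defined over the stable space spanned by the elements $\chi^k\langle1/\delta\rangle$, $k\ge0$. By Lemma 3.2, its greatest element is $\langle\psi(\delta)\rangle$, where $\psi(\delta)=\delta^q\sqrt{h(1/\delta)}$ for a rational $q$ and a logarithmic monomial $h$.

A formula whose only free variable is $\delta$ has the same truth value at all positive infinitesimals. Indeed, this is true of subanalytic conditions, and each term is a fixed rational combination of the $\chi^k\langle1/\delta\rangle$, with the sign of its first nonzero coefficient. Hence $\max E(\delta)=\langle\psi(\delta)\rangle$ for *every* infinitesimal $\delta$.

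It follows that $c\,\omega(\delta)\le\psi(\delta)\le C\omega(C\delta)$ for all small real $\delta$. Since $\psi(\delta/C)\asymp\psi(\delta)$, we get $\omega\asymp\psi$. Now (3) gives $q=1$ and the bounds on $h$. The first comparison in (9) follows from (10), applied at $\delta/C'$, and Sudakov's inequality. □

## 6. Rates of convergence for least squares estimators.

In the sampling model of Section 1, the criterion is $L_n(g)=n^{-1}\sum_k(Y_k-g(X_k))^2$. In the white noise model, one observes $Y(g)=\int gg_0+n^{-1/2}W(g)$, and $L_n(g)=\|g\|^2-2Y(g)$. In either case, let $\hat g_n\in\mathscr G$ be any estimator with $L_n(\hat g_n)\le\inf_{\mathscr G}L_n+1/n$.

For sampled data, we assume that for some $0<\kappa\le1$,

$$\sup_x|f_\theta(x)|\le C\|f_\theta\|^\kappa,\qquad\theta\in\Theta.\tag{11}$$

This holds at every $g_0$ if $\Theta$ is compact and $g_\theta(x)$ is jointly continuous, because a continuous subanalytic function on a compact set is Hölder continuous.

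THEOREM 6.1. *Let $h$ be as in Theorem* 5.2. *In the white noise model, and in the sampling model under* (11),

$$\|\hat g_n-g_0\|^2=\mathscr O_p(h(n)/n).$$

*If $h$ is not constant, there are $0<c<C<\infty$ such that*

$$\mathbb P\Big(c\,\frac{h(n)}n\le\|\hat g_n-g_0\|^2\le C\,\frac{h(n)}n\Big)\to1.$$

*In the sampling model, both statements also hold for $\|\cdot\|_n$.*

PROOF. Consider the sampling model. Given the design,

$$G_n(f):=L_n(g_0)-L_n(g_0+f)=2n^{-1/2}W_n(f)-\|f\|_n^2,$$

where $W_n$ is isonormal for $\|\cdot\|_n$.

The sets $\{(f_\theta-f_{\theta'})^2>s\}$ form a VC class. By the relative deviation inequalities [Vapnik (1998), Chapter 4], with probability tending to one, the empirical and theoretical measures of all these sets are each at most twice the other plus $C(\log n)/n$. Fix such a design, integrate over $s$ and use (11). For $\delta\ge n^{-1/2}$ and $\theta,\theta'\in\Theta(\delta)$, each of $\|f_\theta-f_{\theta'}\|$ and $\|f_\theta-f_{\theta'}\|_n$ is then at most twice the other plus $n^{-\kappa/4}\delta$, if $n$ is large.

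The two distances are thus comparable on a maximal $2n^{-\kappa/4}\delta$-separated subset of $\Theta(\delta)$. By the Sudakov–Fernique inequality, so are the expected suprema of $W$ and $W_n$ on it. By (2), restricting to this subset changes either expectation by $o(\delta)$, uniformly in $\delta\ge n^{-1/2}$. Consequently,

$$\delta+\mathbb E\Big[\sup_{\Theta(\delta)}W_n(f_\theta)\Bigm|X_1,\dots,X_n\Big]\asymp\omega(\delta).\tag{12}$$

In white noise, take $W_n=W$ and $\|\cdot\|_n=\|\cdot\|$. The rest of the proof is common to both models.

Put $\delta_n=\sqrt{h(n)/n}$ and $\delta=2^j\delta_n$, with $j$ large. If $G_n(f_\theta)\ge-1/n$ for some $\theta$ with $\delta/2<\|f_\theta\|\le\delta$, then $\sup_{\Theta(\delta)}W_n\ge c\sqrt n\,\delta^2$. By (9) and (12), the mean of this supremum is at most $C\sqrt n\,\delta\delta_n$. Borell's inequality bounds the probability by $\exp(-c4^jh(n))$. Summing over $j$ proves the upper bounds.

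If $h$ is not constant, it tends to infinity. By (9), (12) and Borell's inequality, there are $c_1,C_1$ such that, for each fixed $\eta>0$, with probability tending to one,

$$(c_1\eta-C_1\eta^2)\delta_n^2\le\sup_{\Theta(\eta\delta_n)}G_n(f_\theta)\le C_1\eta\delta_n^2.$$

For a small $\eta$, the left inequality shows that $G_n(\hat g_n-g_0)\ge c\delta_n^2$. For a still smaller $\eta$, the right inequality then shows that $\|\hat g_n-g_0\|>\eta\delta_n$. The comparison of norms transfers these bounds to $\|\cdot\|_n$. □

## 7. Examples.

We first return to the three-parameter model of the Introduction.

LEMMA 7.1. *For that model, $h=\log_3$, whereas*

$$\int_0^\delta\sqrt{\log N(r,\Theta(\delta))}\,dr\ge c\,\delta\log\log(1/\delta).$$

PROOF. We have $\|f\|^2\asymp s^2\log y$ and $0\le f\le2\sqrt s$, so (11) holds.

On $\Theta(\delta)$, the terms $sb_{a,y}$ with $2^j\le\log y<2^{j+1}$ have norm at most $2^{-j/2}\delta$ and envelope $2^{-j/2}\delta\exp(2^j)$. By (2), their expected Gaussian supremum is $O(\delta)$. The standard deviations of these suprema are at most $2^{-j/2}\delta$, so the bound $O(\delta)$ also holds for all $j$ together.

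The process $u\mapsto W(\phi_{\exp u})$ is a Brownian motion. The largest admissible $s$ is comparable to $\min(\delta/\sqrt u,e^{-u})$. The expected supremum of Brownian motion divided by $\sqrt u$, over $1\le u\le L$, is of order $\sqrt{\log\log L}$. Taking $L\asymp\log(1/\delta)$ gives $\omega(\delta)\asymp\delta\sqrt{\log_3(1/\delta)}$.

For $e\le y\le1/\delta$ and $s=c\delta/\sqrt{\log y}$, varying $a$ gives $\lfloor y\rfloor$ points of $\Theta(\delta)$ at mutual distance $s\sqrt2$. Hence $\log N(r,\Theta(\delta))\gtrsim\delta^2/r^2$ for $c\delta/\sqrt{\log(1/\delta)}\le r\le c\delta$. Integration completes the proof. □

THEOREM 7.2. *Every logarithmic monomial $h$ with $1\lesssim h(y)\lesssim\log y$ occurs in* (9), *at $g_0=0$, for a bounded semialgebraic model satisfying* (11).

PROOF. Write $h=\prod_{k=1}^K(\log_k)^{q_k}$, and fix an integer $l\ge K2^K(1+\sum_k|q_k|)$. Let $d=1+2Kl$, and divide the indices $2,\dots,d$ into blocks $I_1,I'_1,\dots,I_K,I'_K$ of size $l$. The parameters are a number $y_0$ exceeding a large constant, numbers $y_1,\dots,y_K\in[e,y_0]$, and $a\in[0,1-1/y_0]$. Define

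$$\psi_k(x)=\prod_{i\in I_k}y_k^{-1/2}\phi_{y_{k-1}}(x_i),\qquad\eta^2=y_1^{-1}\prod_{k=1}^Ky_k^{q_k},$$

and define $\psi'_k$ in the same way using $I'_k$. Put

$$u_0=1,\qquad u_k=\psi_1\cdots\psi_k\psi'_k,\qquad v=\eta\,b_{a,y_0}(x_1)\psi_1\cdots\psi_K.$$

The model consists of $0$ and the functions $f=y_0^{-J}(u_0+\dots+u_K+v)$. For a large integer $J$, we have $y_0^{-J}\le f\le y_0^{-J/2}$. So (11) holds, and $\log y_0\asymp\log(1/\|f\|)$. Write $L_k=\log_ky_0$.

For the lower bound in (9), take $y_k=L_k$. Then $\|\psi_k\|=1$, $\eta^2=h(y_0)/L_1\lesssim1$ and $\|f\|\asymp y_0^{-J}$. With $y_0^{-J}=c\delta$, varying $a$ gives $\lfloor y_0\rfloor$ points of $\Theta(\delta)$ at mutual distance of order $\delta\eta$. Sudakov's inequality gives $\omega(\delta)\gtrsim\delta\sqrt{h(1/\delta)}$.

For the upper bound, let the parameters be arbitrary, and put

$$R_k=\Big(\frac{\log y_{k-1}}{y_k}\Big)^l,\qquad V_k=R_1\cdots R_k,\qquad U_k=\|u_k\|^2,\qquad U=\max_{0\le k\le K}U_k.$$

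Here $V_0=U_0=1$, and $U_k=V_kR_k$ for $k\ge1$. The identity $V_k^2=V_{k-1}U_k$ gives $V_k\le U$ and $U/V_{k-1}\le(U/V_k)^2$. Thus $|\log R_i|\le2^K\log(U/V_k)$ for $1\le i\le k$. Since the logarithm is $1$-Lipschitz on $[1,\infty)$, induction yields

$$|\log y_i-L_{i+1}|\le K2^Kl^{-1}\log(U/V_k),\qquad0\le i\le k.\tag{13}$$

By (13) with $k=K$ and the choice of $l$, we have $\|v\|^2=\eta^2V_K\le Uh(y_0)/L_1$. Also $\|f\|^2\ge y_0^{-2J}U$. On $\Theta(\delta)$, the terms $y_0^{-J}v$ therefore have norm at most $C\delta\sqrt{h(1/\delta)/\log(1/\delta)}$. By (2), they contribute at most $C\delta\sqrt{h(1/\delta)}$ to $\omega(\delta)$.

It remains to show that each term $y_0^{-J}u_k$ contributes $O(\delta)$. This is clear for $k=0$. Let $k\ge1$, and consider the part of $\Theta(\delta)$ where this term has norm in $(\sigma\delta/2,\sigma\delta]$, with $\sigma\le1$. Put $\lambda=\log(e/\sigma)$. Then

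$$U/V_{k-1}=R_k^2\,U/U_k\le4\sigma^{-2}(\log y_{k-1})^{2l}.$$

By (13), $|\log y_i-L_{i+1}|\le C(\log\log y_{k-1}+\lambda)$ for $i<k$. The case $i=k-1$ gives $\log y_{k-1}\le C(L_k+\lambda)$, and hence

$$|\log y_i-L_{i+1}|\le\tfrac12L_{i+1}+C\lambda,\qquad i<k.$$

Since $\sigma\delta/2\le\|f\|\le\delta$, each $L_{i+1}$ is within a factor $C\lambda$ of $\log_{i+1}(1/\delta)$. So each $\log y_i$, $i<k$, is within a factor $C\lambda^2$ of a number depending only on $\delta$.

The functions under consideration are constant multiples of products of the $\phi_{y_i}$, $i<k$, in distinct variables, and $\phi_y$ increases with $y$. They therefore have an envelope of norm at most $C\lambda^C\sigma\delta$. By (2), their contribution is at most $C\sigma\delta\sqrt{\log(e\lambda)}$. Summing over dyadic $\sigma$ gives $O(\delta)$. □

## 8. Concluding remarks.

For subanalytic models, local entropy determines the rate of least squares at each $g_0$. Theorem 5.2 shows that one should take the supremum over scales. Theorem 4.3 shows that the entropy integral gives the same answer when the balls around $g_0$ form a subanalytic family, and Lemma 7.1 shows that otherwise it need not.

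When $h$ is constant, we assert only the upper bound $\mathscr O_p(1/n)$. No general lower bound is possible in that case, since $g_0$ may be an isolated point of $\mathscr G$.

Theorem 5.2 allows discontinuous models, and so does Theorem 6.1 in white noise. For sampled data, (11) excludes jumps of fixed height that move with the parameter. A function of very small norm can then fit individual observations, and we have not classified the resulting rates. Finally, the dimension of the covariate in Theorem 7.2 depends on $h$. We do not know exactly which monomials occur for a given $d$.
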